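# The Rank-Extreme Bound from a Product of Two Gaussian Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's rank-extreme (ReX) theorem states that the maximum norm of \(p\) standard Gaussian variables with a covariance matrix of rank \(d\) is asymptotically at most \(\sqrt{d(1-p^{-2/(d-1)})}\). Its existing proofs pass to the unit sphere and estimate the areas of spherical caps. We give a direct proof that does neither. It multiplies a normal upper tail by a chi-square lower tail, and the two exponents cancel exactly at the ReX bound. The resulting inequality holds for all \(p,d\ge2\) and yields both assertions of the theorem, including the delicate one with constant exactly one. A Gaussian change of variables gives equally short proofs of the companion bound on maximal correlations and of the sharpness of both bounds. No Beta integral, Gamma-function estimate, or case distinction on \(d/\log p\) is needed.

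## 1 Introduction

How large can one of \(p\) standardized measurements be when all of them are driven by only \(d\) Gaussian factors? Why should the answer involve the exponent \(2/(d-1)\)? Zhang [1] answered the first question with the bound
\[
b=\sqrt{d\,(1-p^{-2/(d-1)})},
\]
and showed that it is attained when the factor loadings are independent uniform directions. This paper answers the second question with a calculation short enough to replace the original proof.

The proof in [1], which builds on [2] and [3], factors the Gaussian vector into a length and a direction. It then bounds the correlations with the direction through the Beta law, an estimate of an incomplete Beta integral, and an inequality for a ratio of Gamma functions. To reach the constant one, it applies the spherical estimate a second time, at a lowered threshold, and balances it against the fluctuation of the length. Sharpness takes a second integral estimate and a second Gamma inequality. The later version [4] keeps the same factorization and cap inequality. One can shorten this route by quoting cap estimates, such as those in [5], [6], or [7, Proposition 6], but that moves the central estimate into a citation.

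Our proof of the main theorem needs no information about caps. Write \(X_j=l_j^TZ\), with \(l_j\) a unit vector and \(Z\sim\mathcal N(0,I_d)\). Then \(\|Z\|_2^2=X_j^2+W_j\), where \(W_j\sim\chi^2_{d-1}\) is independent of \(X_j\). If \(\|Z\|_2^2\le d\), then \(|X_j|>b\) forces \(W_j\le d-b^2\). The standard tail bounds for these two independent events are
\[
P(|X_j|>b)\le \frac{e^{-b^2/2}}{b},\qquad P(W_j\le d-b^2)\le\frac{e^{b^2/2}}{p}.
\]
Their product is \(1/(pb)\), and the sum over \(j\) is \(1/b\), which tends to zero. The full proof is this calculation with an adjustable cutoff for \(\|Z\|_2^2\).

The ingredients are classical. Applying a union bound only when a Gaussian vector lies in a ball is the idea of the sphere bound of Herzberg and Poltyrev [8], an instance of the Fano–Gallager technique surveyed in [9]. Replacing spherical geometry by independent Gaussian coordinates and the chi-square Laplace transform is the method of Dasgupta and Gupta [10]. The union bound and, for sharpness, the use of independence are shared with [1]–[3]. Our contribution is to observe that the cancellation above delivers the whole ReX theorem.

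Section 2 states the upper bounds, Section 3 treats their attainment, and Section 4 discusses the method. The proofs are in the Appendix. Appendix B, which proves the main theorem, is independent of the other appendices.

## 2 Universal Bounds for Correlations and Gaussian Extremes

Throughout, \(p,d\ge2\), and
\[
m=d-1,\qquad r=\sqrt{1-p^{-2/m}},\qquad b=r\sqrt d,\qquad \lambda=\tfrac12(p^{2/m}-1).
\]
These definitions give
\[
(1+2\lambda)^{-m/2}=\frac1p,\qquad r^2=\frac{2\lambda}{1+2\lambda}. \tag{2.1}
\]
From \(e^x\ge1+x\) we obtain
\[
mr^2\le2\log p\le2\lambda m,\qquad \frac1{b^2}=\frac1d+\frac1{2\lambda d}\le\frac1d+\frac1{2\log p}. \tag{2.2}
\]
In particular, \(b\to\infty\) as \(p,d\to\infty\), whatever their relative rates.

### 2.1 The Maximal Correlation with a Random Direction

For unit vectors \(l_1,\dots,l_p\in\mathbb R^d\) and \(U\) uniform on \(S^{d-1}\), put \(M=\max_j|l_j^TU|\). The first result is Theorem 2.1 of [1], with an explicit rate that does not involve \(d\).

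**Theorem 2.1 (Correlation Bound).** *For every \(\epsilon>0\),*
\[
P\big(M^2>(1+\epsilon)r^2\big)\le p^{-\epsilon}. \tag{2.3}
\]
*Moreover, uniformly in the choice of the \(l_j\),*
\[
\lim_{p,d\to\infty}P(M\le r)=1. \tag{2.4}
\]

In [1] this theorem is the main step toward the Gaussian bound. Here the two are proved separately.

### 2.2 The ReX Bound

The main result follows. Assertions (2.6) and (2.8) are Theorem 2.2 of [1], and each comes from one choice of parameters in (2.5).

**Theorem 2.2 (ReX Bound).** *Let \(X\sim\mathcal N(0,\Sigma)\) in \(\mathbb R^p\), where \(\Sigma\) has unit diagonal and rank at most \(d\). For all \(c>0\) and \(u\in\mathbb R\),*
\[
P(\|X\|_\infty>cb)\le P(\chi^2_d>c^2d+u)+\frac{e^{\lambda u}}{cb}. \tag{2.5}
\]
*Consequently, for every fixed \(\delta>0\),*
\[
\lim_{p,d\to\infty}P\big(\|X\|_\infty>(1+\delta)b\big)=0. \tag{2.6}
\]
*If \(d=d(p)\) satisfies*
\[
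d\,(\log\log p)^2/(\log p)^2\to\infty, \tag{2.7}
\]
*then*
\[
\lim_{p\to\infty}P(\|X\|_\infty\le b)=1. \tag{2.8}
\]
*Both limits are uniform in \(\Sigma\).*

Inequality (2.5) also explains condition (2.7). When \(c=1\) and \(d\gg\log p\), its second term allows \(u\) to be of order \((\log b)/\lambda\), that is, of order \(d\log\log p/\log p\). Its first term requires \(u\gg\sqrt d\). Condition (2.7) says that these two demands are compatible.

## 3 Attainment of the Bounds by Random Directions

In this section \(l_1,\dots,l_p\) are i.i.d. uniform on \(S^{d-1}\) and independent of \(Z\sim\mathcal N(0,I_d)\). We set \(X_j=l_j^TZ\) and \(U=Z/\|Z\|_2\). The bounds of Section 2 apply by conditioning on the \(l_j\).

### 3.1 Sharpness of the Rates

The next two theorems contain Theorems 3.1–3.3 of [1].

**Theorem 3.1 (Attainment of the Correlation Bound).** *For \(0<\epsilon<1\),*
\[
P\big(M^2\le(1-\epsilon)r^2\big)\le\exp\left(-\frac{p^\epsilon}{4(1+\sqrt{2\log p})}\right). \tag{3.1}
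\]
*Hence \(M/r\to1\) in probability as \(p\to\infty\), uniformly in \(d\ge2\).*

We have \(\|X\|_\infty/r=\|Z\|_2\,(M/r)\), and \(\|Z\|_2/\sqrt d\to1\) in probability as \(d\to\infty\). Slutsky's theorem therefore gives the following, as in [1].

**Theorem 3.2 (Attainment of the ReX Bound).** *As \(p,d\to\infty\), \(\|X\|_\infty/b\to1\) in probability. If \(d\) is fixed and \(p\to\infty\), then \(\|X\|_\infty/r\) converges in distribution to \(\chi_d\).*

### 3.2 Sharpness of the Growth Condition

Since \(\epsilon\) may depend on \(p\) in (3.1), the same inequality shows that (2.7) cannot be weakened. Finer limit laws for this model appear in [4].

**Proposition 3.3 (Exact Range for the Constant One).** *For the random directions above and \(d=d(p)\), we have \(P(\|X\|_\infty\le b)\to1\) if and only if (2.7) holds.*

## 4 Discussion

The proof of Theorem 2.2 uses only the normal tail bound, the chi-square Laplace transform, and the union, Markov, and Chebyshev inequalities. The exponent \(2/(d-1)\) arises because \(d-1\) coordinates remain once \(X_j\) is removed, and \(\lambda\) is the point at which the Laplace transform of their squared length equals \(1/p\). By Theorem 3.2 and Proposition 3.3, these tools lose nothing in either the leading constant or the range of (2.8).

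The trichotomy of [1] is recovered by expanding \(b\). It is asymptotic to \(\sqrt d\), \(\sqrt{\beta(1-e^{-2/\beta})\log p}\), or \(\sqrt{2\log p}\) according as \(d/\log p\) tends to \(0\), to \(\beta\in(0,\infty)\), or to \(\infty\). The proofs themselves never separate these three regimes.

## A Proof of Theorem 2.1

Let \(G\sim\mathcal N(0,1)\) and \(Y\sim\mathcal N(0,I_m)\) be independent. For \(x\ge0\), define the normalized Mills ratio
\[
H(x)=e^{x^2/2}P(|G|>x)=\sqrt{2/\pi}\int_0^\infty e^{-xv-v^2/2}\,dv .
\]
It satisfies
\[
\frac1{4(1+x)}\le H(x)\le\min(1,1/x). \tag{A.1}
\]
For the upper bounds, drop either term of the exponent. For the lower bound, keep only \(v\le1/(1+x)\), where the integrand is at least \(1/e\), and use \(\sqrt{2/\pi}/e>1/4\).

**Lemma A.1.** *For every unit vector \(l\) and \(0\le a<1\),*
\[
P(|l^TU|>a)=(1-a^2)^{m/2}\,E\,H(a\|Y\|_2). \tag{A.2}
\]

*Proof.* By rotation invariance, \(l^TU\) has the law of \(G/\sqrt{G^2+\|Y\|_2^2}\). With \(s=\sqrt{1-a^2}\), the event becomes \(|G|>a\|Y\|_2/s\). Conditioning on \(Y\) and using \(1+a^2/s^2=1/s^2\), we find that its probability is
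\[
(2\pi)^{-m/2}\int_{\mathbb R^m}H(a\|y\|_2/s)\,e^{-\|y\|_2^2/(2s^2)}\,dy .
\]
Substitute \(y=sy'\). ∎

The lemma is a rescaled form of the classical representation of Student's law as a normal scale mixture. The cap bounds it implies are known in essence; compare [7, Proposition 6].

To prove (2.3), take \(a=r\sqrt{1+\epsilon}\). If \(a\ge1\), the event is empty. Otherwise Bernoulli's inequality gives \(1-a^2\le(1-r^2)^{1+\epsilon}\). The union bound, (A.2), and \(H\le1\) then yield
\[
P(M>a)\le p\,(1-r^2)^{(1+\epsilon)m/2}=p^{-\epsilon}.
\]

To prove (2.4), take \(a=r\). Then
\[
P(M>r)\le E\,H(r\|Y\|_2)\le E\min\left(1,\frac1{r\|Y\|_2}\right).
\]
The right side tends to zero by bounded convergence, because \(r\|Y\|_2=b\,\|Y\|_2/\sqrt d\to\infty\) in probability as \(p,d\to\infty\). ∎

## B Proof of Theorem 2.2

Factor \(\Sigma=L^TL\), where \(L\) has unit columns \(l_j\in\mathbb R^d\), and realize \(X_j=l_j^TZ\) with \(Z\sim\mathcal N(0,I_d)\). By rotation invariance, \(W_j=\|Z\|_2^2-X_j^2\) is \(\chi^2_m\) and independent of \(X_j\). By (2.1),
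\[
Ee^{-\lambda W_j}=(1+2\lambda)^{-m/2}=1/p .
\]

Put \(t=cb\) and \(R=c^2d+u\). Independence, the normal tail bound, and Markov's inequality give
\[
\begin{aligned}
P\big(|X_j|>t,\ \|Z\|_2^2\le R\big)
&\le P(|X_j|>t)\,P(W_j\le R-t^2)\\
&\le\frac{e^{-t^2/2}}{t}\cdot\frac{e^{\lambda(R-t^2)}}{p}
=\frac{e^{\lambda u}}{pt}.
\end{aligned}
\]
The equality holds because \((\lambda+\tfrac12)t^2=(\lambda+\tfrac12)r^2c^2d=\lambda c^2d\), by (2.1). Summing over \(j\) and adding \(P(\|Z\|_2^2>R)\) proves (2.5).

For (2.6), take \(c=1+\delta\) and \(u=0\). Since \(\chi_d^2\) has mean \(d\) and variance \(2d\), Chebyshev's inequality gives
\[
P\big(\|X\|_\infty>(1+\delta)b\big)\le\frac1{2\delta^2d}+\frac1b\to0 .
\]

For (2.8), condition (2.7) implies \(d/\log p\to\infty\), so \(\lambda\sim(\log p)/d\) and \(b^2\sim2\log p\). Take \(c=1\) and \(u=(\log b)/(2\lambda)\), which is positive for large \(p\). Chebyshev's inequality gives
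\[
P(\|X\|_\infty>b)\le\frac{8d\lambda^2}{(\log b)^2}+\frac1{\sqrt b}
=(32+o(1))\frac{(\log p)^2}{d(\log\log p)^2}+o(1)\to0 .\qquad∎
\]

## C Proofs of Theorem 3.1 and Proposition 3.3

*Proof of Theorem 3.1.* Take \(a=r\sqrt{1-\epsilon}\). Bernoulli's inequality now gives \(1-a^2\ge(1-r^2)^{1-\epsilon}\). By (A.2), (A.1), and Jensen's inequality,
\[
q:=P(|l_1^TU|>a)\ge\frac{p^{\epsilon-1}}{4(1+aE\|Y\|_2)}\ge\frac{p^{\epsilon-1}}{4(1+\sqrt{2\log p})}.
\]
The last step uses \(aE\|Y\|_2\le r\sqrt m\) and (2.2). Given \(U\), the events \(|l_j^TU|>a\) are independent, and each has probability \(q\) by rotation invariance. Thus \(P(M\le a)=(1-q)^p\le e^{-pq}\), which proves (3.1). For fixed \(\epsilon\), the bounds (2.3) and (3.1) are free of \(d\) and tend to zero, so the convergence is uniform. ∎

*Proof of Proposition 3.3.* Sufficiency is (2.8). Suppose that (2.7) fails, and put \(\epsilon=\log\log p/\log p\), which lies in \((0,1/2)\) for \(p\ge3\). Along a subsequence, \(\epsilon\sqrt d\le C\) for some constant \(C\). Since \(p^\epsilon=\log p\), (3.1) shows that \(M^2>(1-\epsilon)r^2\) with probability tending to one. Along the subsequence we also have \(d/(1-\epsilon)\le d+2C\sqrt d\). Therefore, as \(\|X\|_\infty^2=\|Z\|_2^2M^2\),
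\[
P(\|X\|_\infty>b)\ge\inf_{k\ge2}P\big(\chi^2_k>k+2C\sqrt k\big)-o(1).
\]
The infimum is positive, because each term is positive and the terms have a positive limit by the central limit theorem. ∎
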